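# Submitting to Assortatively Matched Journals: Hardness, Cutoffs, and the Limits of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does assortative matching simplify the choice of where to submit a paper? In the model of Luo (2024) without submission costs, top-down submission is optimal if better journals are more selective, give stronger feedback, and pay at least twice as much, provided the researcher's belief stays above a given bound. I show that lowering this bound by any fixed amount makes it NP-hard to find an optimal order. Hardness holds at every fixed rational interior prior, and with any constant in place of two. Assortative matching does leave some structure at every interior prior. When the matching is strict, each journal in an optimal order splits the better journals at a cutoff in a prior-free ranking. This yields a fully polynomial-time approximation scheme for assortatively matched journals. Unless P = NP, no such scheme exists once any one of the three ordinal matching conditions is dropped, even if the bound on beliefs is restored.

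**Keywords:** Sequential Search. Paper Submission. Assortative Matching. Computational Complexity.

**JEL Codes:** C44, C61, D83.

## 1 Introduction

A researcher with doubts about a manuscript may send it to a modest journal in order to obtain referee reports. The reports can improve the paper before it reaches a better journal. But the modest journal may accept it, and then the better journal is never tried.

Luo (2024) models this trade-off and finds conditions under which it can be ignored. Journals are *regular* if the more valuable ones have lower acceptance rates and stronger feedback. Suppose that submission is free, journals are regular, each pays at least twice as much as the next, and the researcher remains sufficiently optimistic after every history. Luo's Theorem 2 says that the researcher should then start at the top and work down. Luo also gives examples in which this rule fails when a hypothesis is removed.

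Such examples concern one rule. They leave open whether a more elaborate rule, perhaps an index that depends on the current belief, solves the regular problem at every prior. I determine how much can be achieved in this direction. Throughout, submission is free and all probabilities lie strictly between zero and one.

Theorem 1 is the lower bound. Finding an optimal order for regular journals is NP-hard at every fixed rational prior, even if payoffs must fall by any prescribed constant factor from one journal to the next. The hard instances can satisfy all of Luo's conditions on journals and miss the bound on beliefs by an arbitrarily small amount. Unless P = NP, no efficiently computable index handles them, even one that may depend on the belief and on all remaining journals.

Theorem 2 identifies what survives of top-down submission. Suppose journals are strictly regular. Each journal ranks those above it by their extra payoff per unit of extra feedback-to-acceptance ratio. In every optimal order, the better journals tried before it form an initial segment of this ranking. The prior affects the length of the segment but not the ranking. Theorem 3 uses these cutoffs to find, for any regular journals, an order earning a fraction $1-\varepsilon$ of the optimum in time polynomial in the input size and $1/\varepsilon$. Such an algorithm is called a fully polynomial-time approximation scheme (FPTAS).

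Theorem 4 shows that the scheme needs all of regularity. Unless P = NP, there is no FPTAS when journals are only required to share an acceptance rate, or only to share a feedback rate, even under Luo's bound on beliefs.

The main technical step is to extend pairwise switches to journals that are far apart in the order. Such a switch changes the researcher's prospects at every journal in between. The opposite rankings of acceptance and feedback rates allow the total effect to be signed.

Section 2 presents the model and an example. Section 3 contains the results, and Section 4 concludes. The Appendix proves the computational lemmas and Theorem 4.

### 1.1 Related Literature

Oster (1980) studies the order of journal submissions, and Weitzman (1979) gives an index for search among independent alternatives. The model here, the regularity conditions, and the use of adjacent switches in this model are due to Luo (2024). Feedback makes the problem resemble a restless bandit. Restless bandits are hard in general (Papadimitriou and Tsitsiklis, 1999), but this does not settle the special case.

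The problem amounts to ordering a product of $3\times3$ triangular matrices. Kubo, Makino and Sakamoto (2024) solve the $2\times2$ triangular case with nonnegative determinants by sorting angles. They also prove strong NP-hardness for general nonnegative triangular $3\times3$ matrices. In addition, with acceptance rates near one and with small feedback and prior, Luo's problem approaches a path version of the product-matrix traveling salesman problem. That problem is NP-hard by a result of Sarvanov (see Gilmore, Lawler and Shmoys, 1985). Hardness for unrestricted journals is therefore to be expected. Neither result covers regular journals, for which I know of no earlier hardness theorem or FPTAS.

The closest methodological precedent is single-machine tardiness scheduling. With oppositely ranked weights and processing times, Lawler (1977) decomposes an optimal schedule around an extreme job. For equal weights this gives an FPTAS (Lawler, 1982), although the problem is NP-hard (Du and Leung, 1990). I borrow the plan of decomposing around an extreme item and then rounding. The decomposition needed here is different, because a block of submissions affects later beliefs through its internal order. The quadratic objective in the proof of Theorem 1 is a half-product in the sense of Badics and Boros (1998).

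## 2 Model

There are $n$ journals. A paper has high quality with prior probability $\mu\in(0,1)$ and low quality otherwise. Journal $i$ accepts a high-quality paper with probability $a_i\in(0,1)$, which pays $u_i>0$ and ends the search. It rejects a low-quality paper, and its reports then raise that paper to high quality with probability $q_i\in(0,1)$. Quality is unobserved, each journal can be tried once, and a paper rejected everywhere earns zero. There are no submission costs.

Since only rejection continues the search, a strategy amounts to an order $\tau$ of the journals. Write $\mathcal U(\tau)$ for its expected payoff. In computational statements, all inputs are rational numbers written in binary. Put
$$r_i=q_i/a_i,\qquad w_i=a_iu_i,\qquad x_0=\mu/(1-\mu).$$

**Definition 1.** Journals are *regular* if $u_i$ and $q_i$ are nonincreasing and $a_i$ is nondecreasing in $i$. They are *strictly regular* if all three rankings are strict. Journal $i$ is *better* than $j$ if $i<j$, and the order $1,\dots,n$ is *monotone*.

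**Definition 2.** *Globally bounded weak feedback* holds if the odds of high quality are at least $\max_i r_i$ after every sequence of rejections.

For regular journals, this is Luo's requirement that the belief stay at or above $q_1/(q_1+a_1)$.

It is convenient to avoid conditioning on rejection. Associate a matrix with each journal, and associate their ordered product with each sequence $B$ of journals:
$$M_i=\begin{pmatrix}1-q_i&q_i&0\\0&1-a_i&w_i\\0&0&1\end{pmatrix},\qquad 
M_B=\begin{pmatrix}\lambda&Q&Z\\0&\beta&W\\0&0&1\end{pmatrix}.$$
Then $\mathcal U(\tau)=(1-\mu,\mu,0)\,M_\tau\,(0,0,1)^\top$. The entries $W$ and $Z$ are the payoffs that $B$ delivers to a paper entering with high and low quality, respectively. The diagonal entries do not depend on the order within $B$.

A *gap* is a point between consecutive submissions, or either end of an order. At each gap, define:

- $\ell$ and $h$, the probabilities of reaching it with low and high quality, and the odds $x=h/\ell$;
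- $V^L$ and $V$, the continuation payoffs of a low-quality and a high-quality paper;
- $G=\ell(V-V^L)$.

For a journal $j$ in a given order, $\ell_j$ and $x_j$ refer to the gap just *before* it, and $V_j$ refers to the gap just *after* it. Set
$$X_j=r_j-x_j,\qquad Y_j=u_j-V_j.$$

**Lemma 1 (Accounting).**

1. *Across a journal $b$, $h$ rises by $a_b\ell_bX_b$, $V$ falls by $a_bY_b$, and $G$ falls by $a_b\ell_bY_b$. The new odds exceed $\min\{x_b,r_b\}$.*
2. *Inserting an additional journal $j$ at a gap adds $a_j[h(u_j-V)+r_jG]$ to the payoff.*
3. *Let $i,j$ be adjacent, with $\ell,x$ measured before the pair and $V$ after it. The payoff from $ij$ minus that from $ji$ is $\ell a_ia_jD_{ij}(x,V)$, where*
$$\begin{aligned}D_{ij}(x,V)&=(r_i-x)(u_j-V)-(r_j-x)(u_i-V)\\&=(r_i-r_j)(u_j-V)-(u_i-u_j)(r_j-x).\end{aligned}$$

The proof is in Appendix I. Part 3 rests on the identity
$$M_jM_i-M_iM_j=a_ia_j\begin{pmatrix}0&r_i-r_j&r_ju_i-r_iu_j\\0&0&u_j-u_i\\0&0&0\end{pmatrix}.\tag{1}$$

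One might expect a pessimistic researcher facing regular journals to work up to the best journal and then back down. This can already fail with three journals.

**Example 1.** Let $\mu=0.1$, and consider the following journals.

| | $u_i$ | $a_i$ | $q_i$ | $r_i$ |
|---|---|---|---|---|
| Journal 1 | 15 | 0.02 | 0.6 | 30 |
| Journal 2 | 2 | 0.04 | 0.5 | 12.5 |
| Journal 3 | 1 | 0.10 | 0.4 | 4 |

To three decimals, the orders $123,132,213,231,312,321$ pay $0.160$, $0.151$, $0.252$, $0.264$, $0.206$, $0.257$. The unique optimum is $231$, which puts the worst journal in the middle.

## 3 Limits of Assortative Matching

### 3.1 The Lower Bound

**Theorem 1 (Hardness under Regularity).** *Fix rational numbers $\mu\in(0,1)$, $\Lambda\ge2$ and $\eta>0$. Finding an optimal order at prior $\mu$ is NP-hard in each of the following classes.*

1. *Journals are strictly regular, $u_i\ge\Lambda u_{i+1}$ for all $i<n$, and the belief never falls below $\mu$ along any order.*
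2. *Journals are regular with a common acceptance rate, and the odds never fall below $r_1/(1+\eta)$ along any order.*

Taking $\mu$ close to one in part 1 retains all of Luo's conditions on journals, while the bound on beliefs fails by less than $1-\mu$. Part 2 gives up the payoff growth and makes the failure arbitrarily small in odds as well.

The construction groups the journals into pairs whose internal order is almost irrelevant. Reversing an early pair raises later beliefs, which makes reversing a later pair less attractive. These interactions can encode a subset-sum problem.

*Proof.* I reduce from Subset Sum, which is NP-complete (Garey and Johnson, 1979). Given positive integers $z_1,\dots,z_m$ with sum $\Sigma$ and a positive integer $T\le\Sigma$, it asks whether some subset sums to $T$. Let $n=2m$, and call journals $2t-1$ and $2t$ *pair $t$*.

*Step 1: acceptance and feedback rates.* I choose positive numbers $c$, $\hat a_k$ and $\rho_1>\dots>\rho_n$ such that
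$$\hat a_{2t-1}\hat a_{2t}(\rho_{2t-1}-\rho_{2t})=cz_t,\tag{2}$$
and, for a small $\varepsilon>0$, set
$$a_k=\varepsilon\hat a_k,\qquad r_k=x_0+\rho_k,\qquad q_k=a_kr_k.$$

For part 1, let $K=\lceil\max\{\Lambda,x_0,3\Sigma\}\rceil$ and take
$$\rho_k=K^{2(n+1-k)},\quad \hat a_{2t-1}=K^{2t-1},\quad \hat a_{2t}=z_tK^{2t},\quad c=K^{2n+1}(K^2-1).$$
Then $3\le a_{k+1}/a_k\le K^2/3$ and $r_k/r_{k+1}\ge K^2/2$. So $a_k$ strictly increases and $q_k$ strictly decreases.

For part 2, take
$$\hat a_k=1,\quad c=\frac{\eta x_0}{4^m\Sigma},\quad \rho_{2t}=4^{m-t}c\Sigma,\quad \rho_{2t-1}=\rho_{2t}+cz_t.$$
Then $q_k$ strictly decreases and $r_1\le(1+\eta)x_0$. Both choices satisfy (2) and $\rho_{2t}\ge2\rho_{2t+1}$.

Let $N\ge2$ be an integer with polynomially many bits that bounds $n$, $\Sigma$, $x_0$, and all of $c,\hat a_k,\rho_k$ and their reciprocals. Write $O^*(\varepsilon)$ for a quantity of absolute value at most $N^C\varepsilon$, with $C$ an absolute constant. Take $\varepsilon=N^{-C'}$ for a sufficiently large absolute constant $C'$.

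All rates then lie in $(0,1)$, and their sum is $O^*(\varepsilon)$. Hence at every gap of every order,
$$\ell/(1-\mu)=1+O^*(\varepsilon),\qquad x=x_0+O^*(\varepsilon).\tag{3}$$
Also $V=O^*(\varepsilon)$ whenever the remaining payoffs lie in $[0,2N]$. By (3), $x<r_n$ throughout. Lemma 1 then shows that the odds always rise, which gives both claims about beliefs.

*Step 2: payoffs.* Put
$$\sigma_t=1+\frac{t}{8m\Sigma^2},\qquad f_t=Tz_t-\frac{z_t^2}2,\qquad \omega_0=(1-\mu)c^2\varepsilon^4.$$
Define payoffs backward from pair $m$. For $i=2t-1$ and $j=2t$, measure $\ell,x$ before pair $t$ and $V$ after it in the monotone order. Set
$$u_j=\sigma_t\rho_j,\qquad 
u_i=u_j+\frac{(r_i-r_j)(u_j-V)+\omega_0f_t/(\ell a_ia_j)}{r_j-x}.\tag{4}$$
By Lemma 1, reversing pair $t$ alone in the monotone order changes the payoff by exactly $\omega_0f_t$.

Backward induction using (3) and (4) gives
$$u_k=\sigma_t\rho_k+O^*(\varepsilon)\quad\text{for both journals $k$ in pair $t$.}\tag{5}$$
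The errors do not accumulate, since each step uses only that later payoffs lie in $[0,2N]$. As $1\le\sigma_t\le9/8$, payoffs are positive and strictly decreasing. In part 1, $u_k/u_{k+1}\ge K^2/2\ge\Lambda$.

The value $V$ before a pair is an affine function of the value after it, with coefficients of polynomial bit length. Composing $m$ such functions keeps the bit length polynomial. The construction therefore takes polynomial time.

*Step 3: optimal orders keep the pairs in sequence.* Suppose a journal $k$ in pair $t$ immediately precedes a journal $k'$ in pair $s<t$. By (3) and (5),
$$D_{kk'}(x,V)=\rho_k\rho_{k'}(\sigma_s-\sigma_t)+O^*(\varepsilon)<0,$$
so switching them is profitable. Every optimal order thus visits pairs $1,\dots,m$ in turn. Write $\tau_y$ for such an order, where $y_t=1$ if pair $t$ is reversed and $y_t=0$ otherwise.

*Step 4: the payoff is quadratic in $y$.* The matrix of pair $t$ is $M_{2t-1}M_{2t}+y_tC_t$, where $C_t$ is the strictly upper triangular matrix in (1). Expand the product over pairs. Every term with three or more factors $C_t$ vanishes. The term containing only $C_t$ contributes $\omega_0f_ty_t$, by Step 2.

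For $s<t$, the term containing exactly $C_s$ and $C_t$ contributes
$$\ell_{2s-1}\,(C_s)_{12}\,\beta_{st}\,(C_t)_{23}\,y_sy_t.$$
Here $\ell_{2s-1}$ is measured in the monotone order, and $\beta_{st}$ is the product of $1-a_k$ over the intervening journals. By (1), (2) and (5),
$$(C_s)_{12}=\varepsilon^2cz_s,\qquad (C_t)_{23}=-\varepsilon^2cz_t\big(\sigma_t+O^*(\varepsilon)\big).$$
The contribution is therefore $-\omega_0\theta_{st}z_sz_ty_sy_t$, where $|\theta_{st}-1|\le1/(4\Sigma^2)$. Since $\sum_{s<t}z_sz_t\le\Sigma^2/2$,
$$\frac{\mathcal U(\tau_y)-\mathcal U(\tau_0)}{\omega_0}=\frac{T^2}{2}-\frac12\Big(\sum_tz_ty_t-T\Big)^2+e(y),\qquad |e(y)|\le\frac18.$$
The square is an integer, so every optimal order minimizes it. Its reversed pairs solve the Subset Sum instance whenever a solution exists. ∎

**Corollary 1.** *Unless P = NP, no polynomial-time rule that selects the next journal from the current belief and the characteristics of the remaining journals is always optimal on either class in Theorem 1.*

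Indeed, beliefs along an order have polynomial bit length, so applying such a rule $n$ times would compute an optimal order.

### 3.2 What Survives of Monotonicity

In this subsection journals are strictly regular, so $r_i$ is strictly decreasing. An optimal order consists of a climb, a middle, and a descent, any of which may be empty.

**Lemma 2 (Phases).** *In an optimal order, no journal has both $X_j\le0$ and $Y_j\le0$. Moreover:*

1. *If $Y_j\le0$, the predecessor of $j$, if any, is worse than $j$ and has $Y<0$.*
2. *If $X_j\le0$, the successor of $j$, if any, is worse than $j$ and has $X<0$.*

The proof is in Appendix I. If $x_0\ge r_1$, the descent begins at the first submission and the order is monotone. This recovers Luo's conclusion for strictly regular journals, with no condition on payoff growth. The difficulty lies with *middle* journals, those with $X_j>0$ and $Y_j>0$. For $i<j$, define
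$$\kappa_{ij}=\frac{u_i-u_j}{r_i-r_j}>0.$$

**Theorem 2 (Cutoffs).** *Let journals be strictly regular, and fix any prior $\mu\in(0,1)$ and any optimal order. For $i<j$, journal $i$ precedes $j$ if and only if $D_{ij}(x_j,V_j)>0$. Consequently, for each $j$ there is a cutoff $\theta_j\in[0,\infty]$ such that the better journals preceding $j$ are exactly*
$$\{i<j:\kappa_{ij}<\theta_j\}.$$

For a middle journal the cutoff is $Y_j/X_j$. In Example 1, $\kappa_{23}\approx0.12$, $\theta_3\approx0.25$ and $\kappa_{13}\approx0.54$.

The proof compares rearrangements of a stretch of consecutive submissions. To *isolate* a stretch, start it with masses $(\ell,h)=(1,x)$, where $x$ is the odds on entry. Subtract from each of its payoffs the value $V$ at its end, and give it zero continuation values. Payoffs may also be multiplied by a common positive constant. Some may become negative, but the identities of Lemma 1 still hold.

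**Lemma 3 (Long Switches).** *Isolating a stretch preserves the ranking of its rearrangements. It leaves each $X_b$ unchanged and multiplies each $Y_b$ by the chosen constant.*

*Suppose the isolated stretch has ends $i<j$ and interior $B$. Put*
$$p_k=q_k-a_kx,\quad \alpha=a_j-a_i,\quad \Delta q=q_i-q_j,\quad \Delta w=w_i-w_j,\quad \Delta p=\Delta q+\alpha x.$$
*The payoff from $iBj$ minus that from $jBi$ is*
$$S=-\Delta w\,(H-x)+\alpha xv+\Delta q\,\Gamma,\tag{6}$$
*where*
$$H=\beta(x+p_i)+Q(1-q_i),\qquad v=W+\beta w_i,\qquad \Gamma=W-Z+(\beta-Q)w_i.$$
*Finally, $\beta-\lambda\le Q\le1-\lambda$.*

The proof is in Appendix I. Note that $\Delta p=p_i-p_j$, that $H$ is the high-quality mass after $iB$, and that strict regularity makes $\alpha$ and $\Delta q$ positive.

*Proof of Theorem 2.* Recall that
$$D_{ij}(x_j,V_j)=(r_i-r_j)Y_j-(u_i-u_j)X_j.$$
If $Y_j\le0$, Lemma 2 shows that this is negative and that all earlier journals are worse than $j$. Take $\theta_j=0$. If $X_j\le0$, it is positive and all later journals are worse than $j$. Take $\theta_j=\infty$.

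Now let $j$ be a middle journal. By Lemma 2, all earlier journals have $X>0$ and all later ones have $Y>0$. I show that $D_{ij}(x_j,V_j)$ is positive when $i$ precedes $j$ and negative when $i$ follows $j$. When isolating a stretch, I scale payoffs so that $Y_j=X_j$.

**Case 1: the order contains $iBj$.** Isolate this stretch. Let $L=(1-q_i)\lambda$ be the low-quality mass on reaching $j$, and put
$$\xi=x_j=H/L,\qquad E=H-x-p_i.$$
Since all journals before $j$ have $X>0$, we have $p_i>0$, $E\ge0$ and $x<H<\xi<r_j$. In particular, $p_j>0$. The scaling gives $u_j=r_j-\xi$.

Suppose that $D_{ij}(x_j,V_j)\le0$. Then $u_i\ge r_i-\xi$, so
$$w_j=q_j-a_j\xi,\qquad w_i\ge q_i-a_i\xi>0,\qquad \Delta w\ge\Delta q+\alpha\xi.\tag{7}$$
I show that $S<0$, which contradicts optimality.

First I bound the contribution of $B$. For $b\in B$, let $Y_b^-$ be the value of $Y_b$ after $j$ is deleted. Since $w_j>0$, we have $Y_b^-\ge Y_b$. If $Y_b^-\le0$, Lemma 2 implies that the predecessor of $b$ is worse than $b$. With $j$ deleted, the continuation value after that predecessor is at least $u_b$, so its $Y^-$ is negative too. Hence $B^+=\{b\in B:Y_b^->0\}$ is a final segment of $B$. Put
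$$\omega=\sum_{b\in B^+}a_bY_b^-,\qquad \gamma=\sum_{b\in B^+}a_b\ell_bY_b^-.$$
Lemma 1 and $\ell_b\ge L$ give $W\le\omega\le\gamma/L$ and $(1-q_i)(W-Z)\le\gamma$.

Let $h'\in[x+p_i,H]$ be the high-quality mass at the start of $B^+$. Moving $j$ to that gap is not profitable, so Lemma 1(2) gives
$$Hu_j\ge h'(u_j-\omega)+r_j\gamma\ge h'u_j+(r_j-\xi)\gamma.$$
Dividing by $u_j=r_j-\xi$ yields $\gamma\le H-h'\le E$. The definition of $H$ also gives $E\le(1-q_i)Q$. Therefore
$$xW\le\xi E,\qquad W-Z\le\frac{E}{1-q_i}\le E+q_iQ.$$

Substitute these bounds into (6), and use $\beta\le1$ and (7):
$$\begin{aligned}S&\le(\Delta q+\alpha\xi-\Delta w)E-\Delta w\,p_i+\Delta p\,w_i+\Delta q\,Q(q_i-w_i)\\&\le p_iw_j-p_jw_i+\Delta q\,Q(q_i-w_i).\end{aligned}$$
The last expression decreases in $w_i$. Replacing $w_i$ by its lower bound in (7) gives
$$S\le-(\xi-x)(a_jq_i-a_iq_j)+a_i\,\Delta q\,Q\xi.$$
Now $a_jq_i-a_iq_j\ge a_i\Delta q>0$, while $Q\xi\le(1-L)\xi=\xi-H<\xi-x$. So $S<0$, as required.

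**Case 2: the order contains $jBi$, and every journal in $B$ is better than $j$.** Isolate this stretch. Now $x=x_j$, $v=V_j$, and $u_j-v=r_j-x>0$. Also $w_i=a_iY_i>0$ and $0<p_j<p_i\le q_i$.

Deleting $j$ does not change $Y_b$ for $b\in B$. Let $\tilde\ell_b\le1$ be the low-quality mass on reaching $b$ after this deletion, and now put
$$\omega=\sum_{b\in B}a_bY_b,\qquad \gamma=\sum_{b\in B}a_b\tilde\ell_bY_b,$$
so that $0\le\gamma\le\omega$. At the start of the sequence $Bi$, the values of $V$ and $G$ are $v$ and $\Gamma$. Lemma 1 thus gives
$$v=\omega+w_i,\qquad \Gamma=\gamma+\lambda w_i,\qquad 0<\Gamma\le v.$$

Suppose that $D_{ij}(x,v)\ge0$. Then $u_i-v\le r_i-x$, so $w_i\le p_i+a_iv$, while $w_j=p_j+a_jv$. Moreover, $D_{ij}$ is strictly decreasing in its second argument. It follows that
$$\Delta w\le\Delta p,\qquad p_iw_j-p_jw_i=a_ia_jD_{ij}(x,0)>0.\tag{8}$$
I show that $S>0$, again contradicting optimality.

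First suppose $\Delta w<0$. Since $u_i>u_j>0$, we have $-\Delta w\le\alpha u_j$. Since $B$ contains only better journals, $v\ge W\ge(1-\beta)u_j$. Finally, $H\ge\beta x$. Hence
$$S\ge-\alpha u_j(1-\beta)x+\alpha xv+\Delta q\,\Gamma\ge\Delta q\,\Gamma>0.$$

Next suppose $\Delta w\ge0$. Let $\tilde H=\beta x+Q$ be the high-quality mass after $B$ when $j$ is deleted. Moving $j$ to just after $B$ is not profitable, so
$$x(u_j-v)+r_j\Gamma\ge\tilde H(u_j-w_i)+r_j\lambda w_i.$$
This rearranges to
$$r_j\gamma\ge(\tilde H-x)(r_j-x)+\tilde H\omega.$$
If $\tilde H\ge x$, then $\tilde H\omega\ge x\gamma$, and so $\gamma\ge\tilde H-x$. The same conclusion is immediate if $\tilde H<x$. Consequently,
$$H-x=\tilde H-x+\beta p_i-Qq_i\le\gamma+(\beta-Q)p_i\le\gamma+\lambda p_i.$$
Using $v\ge\Gamma$ in (6), and then (8),
$$\begin{aligned}S&\ge-\Delta w(\gamma+\lambda p_i)+\Delta p(\gamma+\lambda w_i)\\&=(\Delta p-\Delta w)\gamma+\lambda(p_iw_j-p_jw_i)>0.\end{aligned}$$

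**Case 3: the order contains $jBi$, and some $k\in B$ is worse than $j$.** I use induction on the distance between a middle journal and a later, better one. Adjacent journals are covered by Case 2.

Journal $k$ has $Y_k>0$. It also has $X_k>0$ by Lemma 2, since a better journal follows it. Case 1 gives $D_{jk}(x_k,V_k)>0$, and the inductive hypothesis gives $D_{ik}(x_k,V_k)<0$. As $r_i>r_j>r_k>x_k$, these inequalities say that
$$\frac{u_j-V_k}{r_j-x_k}<\frac{u_k-V_k}{r_k-x_k}<\frac{u_i-V_k}{r_i-x_k}.$$
Thus $D_{ij}(x_k,V_k)<0$. All journals from $j$ through $k$ are middle journals, so $x_j<x_k$ and $V_j>V_k$. Since $D_{ij}$ increases in $x$ and decreases in $V$, we obtain $D_{ij}(x_j,V_j)<0$. ∎

### 3.3 Approximation and Minimal Sufficiency

The instances in Theorem 1 turn on very small payoff differences. The cutoffs show that this is unavoidable.

**Theorem 3 (Approximate Optimality).** *Given regular journals, a prior $\mu\in(0,1)$, and $\varepsilon\in(0,1)$, an order earning at least $1-\varepsilon$ times the optimal payoff can be computed in time polynomial in the input size and $1/\varepsilon$.*

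*Proof.* First suppose journals are strictly regular. Write $[k]=\{1,\dots,k\}$. Let $\mathcal P$ consist of $[n]$ and all sets $\{i<j:\kappa_{ij}<\theta\}$, as $j$ and $\theta$ vary. It has $O(n^2)$ members and contains $\varnothing$. Let
$$\mathcal R=\{([k]\cap P')\setminus P:\ 0\le k\le n,\ \ P,P'\in\mathcal P\}.$$
This family has $O(n^5)$ members and can be listed in polynomial time.

Fix an optimal order. A *$k$-run* is a maximal stretch of consecutive submissions to journals in $[k]$. I claim that the set of journals in any run belongs to $\mathcal R$.

The neighbors of a $k$-run are worse than every journal in $[k]$. Let $P$ be the set of better journals preceding its left neighbor, or $\varnothing$ if it has no left neighbor. Let $P'$ be the corresponding set for its right neighbor, or $[n]$ if it has none. By Theorem 2, both lie in $\mathcal P$. The run consists of $([k]\cap P')\setminus P$, which proves the claim. Note also that the whole order is an $n$-run, and that removing the worst journal $j$ from a run leaves two pieces, each empty or a $(j-1)$-run.

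The algorithm builds a list $\mathcal L(R)$ of orders of each $R\in\mathcal R$, in increasing order of $|R|$. The list for $\varnothing$ contains the empty order. For nonempty $R$ with worst journal $j$, form all candidates $B_1jB_2$, where $R_1,R_2\in\mathcal R$ partition $R\setminus\{j\}$, $B_1\in\mathcal L(R_1)$ and $B_2\in\mathcal L(R_2)$.

Let $\delta=\varepsilon/n$. Classify candidates by their matrix entries $Q,Z,W$, recording for each entry either that it is zero or which interval $[(1+\delta)^t,(1+\delta)^{t+1})$, $t\in\mathbb Z$, contains it. Keep one candidate from each class.

Every nonzero entry lies between $\nu^n$ and $\max\{1,u_1\}$, where $\nu$ is the smallest positive entry of any $M_i$. The number of classes, and hence the running time, is therefore polynomial in the input size and $1/\varepsilon$.

For every run $B^*$ with journal set $R$, the list $\mathcal L(R)$ contains an order $B$ satisfying
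$$M_B\ge(1+\delta)^{-|R|}M_{B^*}\quad\text{entrywise}.$$
To prove this by induction, split $B^*$ at its worst journal and take the listed orders for the two pieces. Since all matrices are nonnegative, the resulting candidate loses at most a factor $(1+\delta)^{|R|-1}$. The representative of its class has the same diagonal and loses at most one more factor $1+\delta$ elsewhere. The best order in $\mathcal L([n])$ thus earns at least $(1+\delta)^{-n}\ge1-\varepsilon$ times the optimum.

Finally, ties can be broken by moving each characteristic by at most some $\zeta<1$, keeping probabilities interior. Coupling the original and perturbed searches shows that every order's payoff changes by at most $(1+2n(u_1+1))\zeta$. The optimum is at least $\mu w_1$. It therefore suffices to choose a small $\zeta$ with polynomially many bits and run the algorithm with accuracy $\varepsilon/2$. ∎

By Theorem 1, this guarantee cannot be made exact in polynomial time unless P = NP. The last result shows that none of the three rankings can be dropped from its hypothesis.

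**Theorem 4 (Minimal Sufficiency).** *Let the prior be part of the input. Unless P = NP, there is no FPTAS for either of the following classes, even under globally bounded weak feedback:*

1. *journals with a common acceptance rate;*
2. *journals with a common feedback rate.*

The proof is in Appendix II. When journals are indexed by decreasing payoff, the first class meets every condition of regularity except the one on $q_i$, and the second meets every condition except the one on $a_i$. When journals are indexed by decreasing feedback, the first class meets every condition except the one on $u_i$.

## 4 Conclusion

Assortative matching and optimism play different roles in Luo's theorem. Without submission costs, matching alone is enough for an FPTAS at every interior prior, and each of its three ordinal conditions is needed unless P = NP. Adding the bound on beliefs gives the exact top-down rule. Once that bound is lowered by any fixed amount, exact optimization is NP-hard, whatever constant factor separates the journals' payoffs.

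Both lower bounds carry over to the model with submission costs, which contains the costless case. I have not proved Theorems 2 and 3 with costs. It also remains to be seen whether unrestricted journals admit an approximation scheme whose running time is polynomial for each fixed accuracy, which Theorem 4 does not exclude.

## Appendix

### I: Computational Lemmas

**Proof of Lemma 1.** Let primes denote the gap after $b$. Then
$$\ell'=(1-q_b)\ell,\qquad h'=(1-a_b)h+q_b\ell,$$
$$V=a_bu_b+(1-a_b)V',\qquad V^L=q_bV'+(1-q_b)(V^L)'.$$
These give $h'-h=a_b\ell X_b$, $V-V'=a_bY_b$ and $G-G'=a_b\ell Y_b$. Also
$$x'=\frac{(1-a_b)x+a_br_b}{1-q_b}>\min\{x,r_b\}.$$

The payoff earned after a gap is $hV+\ell V^L$. Inserting $j$ raises $V$ by $a_j(u_j-V)$ and $V^L$ by $q_j(V-V^L)$, which gives part 2.

Identity (1) follows by direct multiplication. Multiplying it by $(\ell,h,0)$ on the left and $(V^L,V,1)^\top$ on the right gives $-\ell a_ia_jD_{ij}(x,V)$, which is part 3. ∎

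**Proof of Lemma 2.** Suppose $X_j\le0$ and $Y_j\le0$. Delete $j$, and number the gaps of the remaining order. Let $s$ be the gap that $j$ occupied. Writing gap numbers in parentheses, put
$$A(t)=h(t)-r_j\ell(t),\qquad F(t)=V(t)-u_j.$$
By Lemma 1, reinserting $j$ at gap $t$ adds $a_j\Phi(t)$, where
$$\Phi(t)=r_j\ell(t)\big(u_j-V^L(t)\big)-A(t)F(t).$$

We have $A(s),F(s)\ge0$, while $F=-u_j<0$ at the last gap. Let $t>s$ be the first gap after $s$ at which $A$ or $F$ is negative. By the recursion for $V^L$, the quantity $\ell(u_j-V^L)$ rises by $(\ell(g-1)-\ell(g))F(g)$ from gap $g-1$ to gap $g$. Therefore
$$\begin{aligned}\Phi(t)-\Phi(s)&=A(s)F(s)-A(t)F(t)+r_j\sum_{g=s+1}^t\big(\ell(g-1)-\ell(g)\big)F(g)\\&\ge-F(t)\big(h(t)-r_j\ell(t-1)\big).\end{aligned}$$
Let $k$ be the journal between gaps $t-1$ and $t$.

- If $k$ is better than $j$, then $h(t)=(1-a_k)h(t-1)+a_kr_k\ell(t-1)>r_j\ell(t-1)$. So $A(t)>0$, which forces $F(t)<0$.
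- If $k$ is worse than $j$, then $V(t-1)\ge u_j$ is a weighted average of $u_k<u_j$ and $V(t)$. So $F(t)>0$, which forces $A(t)<0$. Hence $h(t)<r_j\ell(t-1)$.

In both cases $\Phi(t)>\Phi(s)$, contradicting optimality. This proves the first claim.

For part 1, let $Y_j\le0$ and let $k$ immediately precede $j$. If $k$ were better, optimality would give $D_{kj}(x_k,V_j)\ge0$ and hence $x_k\ge r_j$. Then $x_j>\min\{x_k,r_k\}\ge r_j$, contradicting the first claim. So $k$ is worse, and $V_k=a_ju_j+(1-a_j)V_j\ge u_j>u_k$.

For part 2, let $X_j\le0$ and let $k$ immediately follow $j$. If $k$ were better, optimality would give $D_{kj}(x_j,V_k)\le0$ and hence $V_k\ge u_j$. Then $V_j=a_ku_k+(1-a_k)V_k>u_j$, again contradicting the first claim. So $k$ is worse, and $x_k>\min\{x_j,r_j\}=r_j>r_k$. ∎

**Proof of Lemma 3.** The low-quality mass leaving a stretch does not depend on its internal order. The rest of the entering mass is either accepted within the stretch or leaves with high quality and earns the value $V$ at its end. Up to a constant independent of the internal order, the payoff is thus
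$$\sum_b(u_b-V)\Pr(\text{acceptance at }b),$$
where the sum runs over the stretch. This is a fixed positive multiple of the isolated payoff. Isolation preserves the odds, and it shifts and scales high-quality continuation values in the same way as payoffs. This proves the first two claims.

The isolated payoff of a sequence $eBf$ is
$$w_ex+(x+p_e)(W+\beta w_f)+(1-q_e)(Z+Qw_f).$$
Compare both orders with the formal sequence $iBi$. The payoff from $iBj$ minus that from $iBi$ is $-\Delta w\,H$. The payoff from $iBi$ minus that from $jBi$ is
$$\Delta w\,x+\Delta p\,v-\Delta q(Z+Qw_i).$$
Adding these and using $\Delta p=\Delta q+\alpha x$ gives (6).

Finally, a paper entering $B$ with low quality is improved with probability $1-\lambda$. It then survives the rest of $B$ with probability between $\beta$ and $1$. Hence $\beta-\lambda\le\beta(1-\lambda)\le Q\le1-\lambda$. ∎

### II: Proof of Theorem 4

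I reduce from 3-Partition. The input consists of positive integers $z_1,\dots,z_{3m}$ strictly between $T/4$ and $T/2$, with sum $mT$. The question is whether they can be split into $m$ groups, each of sum $T$. This is NP-complete even when the integer $T$ is bounded by a polynomial in $m$ (Garey and Johnson, 1979).

*Step 1: an auxiliary sequencing problem.* Jobs with lengths $s_k>0$ and targets $d_k$ are placed end to end, starting at zero. The cost of an order $\tau$ is
$$\Psi(\tau)=\sum_k(\text{midpoint of job }k-d_k)^2.$$
Put $C=3m(mT+1)^2$ and $K=4C+8$. For each $z_k$, create an *item* of length $z_k$ and target $0$. For each $g=1,\dots,m-1$, create $K$ *markers* of length $(mK)^{-2}$ and target $gT$. The markers have total length at most $1/(mK)\le1/2$.

If a 3-partition exists, list its groups in turn and put the markers with target $gT$ after the $g$-th group. The items cost at most $C$ and the markers at most $1$.

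Conversely, consider an order in which some $gT$ is not a prefix sum of the item lengths. These prefix sums are integers, so each of the corresponding $K$ markers misses its target by at least $1/2$. The cost is then at least $K/4=C+2$. Any order costing less than $C+2$ therefore displays a 3-partition.

Rescale lengths and targets so that $\sum_ks_k=1$, and hence $d_k\in[0,1]$. Put $\delta=(mT+1)^{-2}$. If a 3-partition exists, every order with cost less than $\min\Psi+\delta$ displays one. The number $n$ of jobs, $1/\delta$, and $1/\min_ks_k$ are all polynomially bounded.

*Step 2: the journals.* For part 1 let $\hat a_k=2$, and for part 2 let $\hat a_k=2+s_k$. In both cases,
$$\hat a_is_j-\hat a_js_i=2(s_j-s_i).\tag{9}$$
Put $e_k=2-4d_k$, and define
$$x_0=\varepsilon,\qquad a_k=\varepsilon\hat a_k,\qquad q_k=\varepsilon^2(\hat a_k-s_k),\qquad u_k=\frac{s_k+\varepsilon e_k}{\hat a_k}.$$
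Here $\varepsilon=c_0\,\delta\,n^{-4}\min_ks_k$, for a sufficiently small absolute rational constant $c_0>0$. All rates and payoffs lie in $(0,1)$. Acceptance rates are equal in part 1, and feedback rates are equal in part 2. The constants in the $O(\cdot)$ terms below are absolute.

Along any order, $\ell/(1-\mu)=1+O(n\varepsilon^2)$ and $h/(1-\mu)=\varepsilon+O(n\varepsilon^2)$. Journal $k$ therefore changes $h/(1-\mu)$ by $-\varepsilon^2s_k+O(n\varepsilon^3)$. After jobs of total length $t$, it follows that
$$x=\varepsilon\big(1-\varepsilon t+O(n^2\varepsilon^2)\big).$$
Since $r_k\le\varepsilon(1-s_k/3)$, globally bounded weak feedback holds strictly. Similarly, when jobs of total length $t'$ remain, $V=\varepsilon t'+O(n\varepsilon^2)$.

*Step 3: comparing the objectives.* Consider adjacent journals $i,j$, with total length $t$ before them and $t'$ after them. For $k\in\{i,j\}$,
$$\begin{aligned}a_k(x-r_k)&=\varepsilon^2\big(s_k-\varepsilon\hat a_kt+O(n^2\varepsilon^2)\big),\\ a_k(u_k-V)&=\varepsilon\big(s_k+\varepsilon e_k-\varepsilon\hat a_kt'+O(n\varepsilon^2)\big).\end{aligned}$$
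By Lemma 1 and (9), the payoff from $ij$ minus that from $ji$ is
$$(1-\mu)\varepsilon^4\big[s_je_i-s_ie_j+2(s_j-s_i)(t-t')+O(n^2\varepsilon)\big].\tag{10}$$
The cost of $ji$ minus that of $ij$ is
$$s_j(2t+s_i+s_j-2d_i)-s_i(2t+s_i+s_j-2d_j).$$
As $2t+s_i+s_j=1+t-t'$, this is half the main term inside the brackets in (10). Any two orders are connected by fewer than $n^2$ adjacent switches, so
$$\mathcal U(\tau)-\mathcal U(\tau')=2(1-\mu)\varepsilon^4\big[\Psi(\tau')-\Psi(\tau)+O(n^4\varepsilon)\big].$$
For small $c_0$, the error inside the brackets is at most $\delta/4$.

Thus an order whose payoff is within $(1-\mu)\varepsilon^4\delta$ of the optimum has cost at most $\min\Psi+3\delta/4$. The optimal payoff is at most one, so an FPTAS run with accuracy $(1-\mu)\varepsilon^4\delta$ would find such an order. This accuracy is inverse polynomial, and the FPTAS would decide 3-Partition in polynomial time. ∎

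The inequalities above have inverse-polynomial slack. A sufficiently small perturbation therefore shows that hardness persists with distinct payoffs, and when the two retained rankings are required to be strict.
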